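# Dyadic Reinforcement Learning without Homogeneity: A Memory–Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyadic RL (Li et al., 2023) pools data from $K$ dyads, each followed for $W$ time blocks. Its $\sqrt{KW}$ regret bound assumes that all dyads have the same model. We determine how much of this rate survives when each dyad has its own tabular model and the benchmark is the best common policy. For algorithms that carry $B$ bits from one dyad to the next, the optimal worst-case regret is

$$K\sqrt{\frac{W}{\min\{B,K,W\}}},$$

up to factors polynomial in the block length, the numbers of states and actions, and $\log W$. The lower bound uses blocks of length $O(\log^2K)$. It holds with unlimited computation, for independent dyads that share an optimal policy. The upper bound holds for arbitrary dyads and uses an exponential-time algorithm. Hence a $\sqrt{KW}$ guarantee with polynomial constants requires both the memory and $W$ to be at least $K$, up to logarithmic factors.

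## 1 Introduction

A mobile health trial observes each participant for a short time, so its learning algorithm must borrow strength across participants. Li et al. (2023) study trials whose units are dyads, consisting of a patient and a care partner. Each of $K$ dyads is followed for $W$ time blocks of $H$ periods. Their algorithm, dyadic RL, treats all blocks as coming from one model, and they state a regret bound of order $\sqrt{KW}$. Learning each dyad separately costs $K\sqrt W$, so pooling gains a factor of $\sqrt K$.

Li et al. point out that real dyads are likely to differ, and they examine this by simulation. We ask how far their bound extends to dyads that differ. The most favorable case is one where the dyads have different dynamics but the same optimal policy. One might hope that a compact summary of earlier dyads then suffices to recover the gain. The summary could consist of pooled counts, a value function, or the hyperparameters of a random-effects model.

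We show that no compact summary suffices in the worst case. There are three contributions.

1. **A memory lower bound.** An algorithm that carries $B$ bits between dyads has worst-case regret $\Omega(K\sqrt{W/B})$. The example has two states, two actions, $H=O(\log^2K)$, and independent dyads with a common optimal policy. This is the main result.

2. **The complete trade-off.** With three states, $O(\log K)$ actions and $H=O(\log^2K)$, even unlimited memory leaves regret $\Omega(K)$, for every $W$. We give an exponential-time algorithm that matches these bounds up to polynomial factors in the size of the model and in $\log W$. In effect, only $\min\{B,K,W\}$ dyads can be pooled.

3. **An example for dyadic RL.** With the tunings used by Li et al., tabular dyadic RL has regret $\Omega(KW)$ on a fixed population of two types that share an optimal policy.

Section 2 gives the setup and the algorithm. Section 3 states the bounds, and Section 4 describes the hard environments. The proofs are in the appendices.

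### 1.1 Related work

**Reinforcement Learning across Heterogeneous Tasks.** Gains from pooling have been proved when there are few task types (Brunskill and Li, 2013), when the models are close (Zhang and Wang, 2021), and when transitions are shared (Jin et al., 2020; Woo et al., 2026). Malik et al. (2021) and Ye et al. (2023) study generalization over a distribution of environments. These works do not bound the information that must pass between tasks.

**Changing Transitions.** For $W=1$, our setting is that of adversarial transitions. Abbasi-Yadkori et al. (2013) and Bai et al. (2020) obtain computational hardness by encoding parities in transitions, and we borrow that encoding. Tian et al. (2021) prove regret $\Omega(\min\{K,\sqrt{2^HK}\})$ by relabeling the states of a combination lock in every episode. Theorem 2 gives an $\Omega(K)$ bound however many times each model is repeated.

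**Learning with Bounded Memory.** Raz (2016) proved that learning an $n$-bit parity requires $\Omega(n^2)$ bits or exponentially many samples. Garg et al. (2021) raised this to $\Omega(n^2/\delta)$ bits when each label is correct with probability $1/2+\delta$. This is the closest result to ours that we know. A dependence of $1/\delta$ would leave open that about $\sqrt K$ bits suffice for regret $\sqrt{KW}$. We need the dependence $1/\delta^2$, which Lemma 6 provides, with weaker dependence on $n$ and on the number of samples. Its proof combines the decomposition of Forbes and Kelley (2018) with the hypercontractive argument behind the level-$d$ inequality (O'Donnell, 2014, Chapter 9).

Chen et al. (2022) show that continual learning needs memory linear in the number of tasks. Their learner must remain accurate on every past task, whereas ours never meets a past dyad again. The memory–regret bounds of Srinivas et al. (2022) for prediction with experts use loss vectors with a free coordinate for each expert. A tabular model has far fewer parameters than policies.

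**Exponential Weights over Policies.** Our algorithm combines exponential weights (Auer et al., 2002), implicit exploration (Neu, 2015), doubly robust estimation with marginal ratios (Kallus and Uehara, 2020), and doubling of counts (Jaksch et al., 2010). Liu et al. (2024) use exponential weights with estimated occupancies when transitions are fixed.

## 2 Heterogeneous Dyads

### 2.1 Notation and setup

Dyads $k=1,\dots,K$ arrive one after another, and each stays for blocks $w=1,\dots,W$. A block opens with a high-level state and action. It continues with a low-level state, action and reward in each period $h=1,\dots,H$.

As in Li et al. (2023), we write a block as $L=H+1$ decision steps. Step $0$ has state $x_0=s^{\rm high}$, action $a_0=a^{\rm high}$ and reward $r_0=0$. Step $h\ge1$ has state $x_h=(s^{\rm high},a^{\rm high},s_h^{\rm low})$, action $a_h$ and reward $r_h\in[0,1]$. The state $x_{H+1}$ is a dummy terminal state.

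Let $S,A\ge2$ bound the numbers of states and actions at each step. A *cell* is a triple $z=(h,x,a)$, and there are at most $D=LSA$ cells. The set $\Pi$ of deterministic Markov policies satisfies $\log|\Pi|\le LS\log A$. We write

$$\iota=\log(DW),\qquad \kappa=\lceil\log_2(4K)\rceil .$$

The letters $c$ and $C$ denote positive universal constants.

### 2.2 Assumptions on the environment and the algorithm

We keep the two approximations of Li et al. within each dyad, and drop the requirement that the dyads have the same model.

**Assumption 1 (Dyad-specific models).** Dyad $k$ has a model $(P_k,R_k)$ that applies in all its blocks. Given the past and the current cell $z$, the reward has mean $R_k(z)$ and the next state in the block has law $P_k(\cdot\mid z)$. The models and the high-level states are fixed in advance, or drawn independently of the algorithm.

Let $V_k^\pi(x_0)$ be the expected reward of $\pi$ in one block of dyad $k$. We define

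$$\operatorname{Regret}=\mathbb E\Big[\max_{\pi\in\Pi}\sum_{k,w}V_k^\pi(s^{\rm high}_{k,w})-\sum_{k,w,h}r_{k,w,h}\Big].$$

For identical dyads, this is the regret of Li et al.

An *aligned population* is a distribution over models such that one policy maximizes $V^\pi(x_0)$ for every $x_0$ and every model in its support. In all our lower bounds, the dyads are drawn independently from an aligned population. The benchmark is then also each dyad's own optimum.

**Definition (Memory).** A *$B$-bit algorithm* writes a string $Y_k\in\{0,1\}^B$ when dyad $k$ leaves, with $Y_0$ fixed. Its actions for dyad $k$ and the string $Y_k$ depend only on $k$, $Y_{k-1}$, the observations from dyad $k$, and fresh randomness.

The algorithm knows $K$, $W$ and the state and action spaces. Within a dyad, its time and space are unlimited. For example, with binary rewards, the pooled counts used by tabular randomized least-squares value iteration take $O(HS^2A\log(2KW))$ bits.

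### 2.3 A cohort algorithm

The algorithm fits a separate model to each dyad and pools only scores for policies. Given a cohort size $G\le K$, set

$$\beta=\log(3DW^{S+3}),\qquad \eta=\min\Big\{\frac1{16L^4},\sqrt{\frac{LS\log A}{80L^3DGW}}\Big\}.$$

The algorithm replaces each observed reward $r$ by a Bernoulli$(r)$ draw. This preserves conditional means, so we treat rewards as binary.

**Algorithm 1.** Divide the dyads into consecutive cohorts of size $G$, the last possibly smaller. Erase everything between cohorts. In each block, do the following.

1. For each cell $z$, count its visits in earlier blocks *of the current dyad*. Round this count down to a power of two, $n(z)$, with $n(z)=0$ for an unvisited cell. Let $\hat P(\cdot\mid z)$ and $\hat R(z)$ be the averages over the first $n(z)$ visits, or uniform and zero if $n(z)=0$. Put $u(z)=\min\{2,\beta/n(z)\}$.

2. Observe $x_0$. Let $\hat V_h^\pi$ and $\hat Q^\pi$ be the value functions of $\pi$ in this empirical model. Let $\hat\mu^\pi(z)$ be its probability of visiting $z$ from $x_0$ in that model.

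3. Let $p(\pi)\propto\exp(\eta\sum g(\pi))$, where the sum is over the scores from earlier blocks of the cohort. Put $\hat\mu^p=\sum_\pi p(\pi)\hat\mu^\pi$ and
$$U(\pi)=L\langle\hat\mu^\pi,u\rangle,\quad \bar U=L\langle\hat\mu^p,u\rangle,\quad \gamma=4\eta L^2+\bar U,\quad \omega^\pi(z)=\frac{\hat\mu^\pi(z)}{\hat\mu^p(z)+\gamma}.$$

4. Draw a policy from $p$ and follow it, observing the cells $z_h$ and rewards $r_h$.

5. For every $\pi$, put $\Delta_h^\pi=r_h+\hat V^\pi_{h+1}(x_{h+1})-\hat Q^\pi(z_h)$ and
$$v(\pi)=\hat V_0^\pi(x_0)+\sum_{h=0}^H\omega^\pi(z_h)\Delta_h^\pi,\qquad b(\pi)=3L^2U(\pi)+4L\gamma\sum_z\omega^\pi(z).$$
The score $g(\pi)$ is $v(\pi)+b(\pi)$, rounded to within $1/W$ as described in Appendix C.1.

## 3 Regret Bounds

We start with the main result.

**Theorem 1 (Memory lower bound).** *Let $K,W,B,d$ be positive integers and let $H\ge2d\log_2K+5$. Take one high-level state and action, two low-level states and two low-level actions. For every $B$-bit algorithm there is an aligned population on which*

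$$\operatorname{Regret}\ge\frac{K}{48\,(4K)^{1/d}}\sqrt{\frac{W}{2+B/d}}.$$

*In particular, if $H\ge2\kappa^2+1$, the choice $d=\kappa$ gives $\operatorname{Regret}\ge\frac{1}{160}K\sqrt{W/B}$. Both bounds hold even if the algorithm has free access to the transition kernels of all $K$ dyads.*

The second obstruction does not involve memory.

**Theorem 2 (A cost for each dyad).** *Let $K,W\ge1$ and $H\ge\kappa^2+1$. Take one high-level state and action, three low-level states and $\kappa$ low-level actions. For every algorithm there is an aligned population on which $\operatorname{Regret}\ge K/16$.*

**Theorem 3 (Upper bound).** *Under Assumption 1, Algorithm 1 carries at most $(G-1)B_0$ bits between dyads, where $B_0=O(S^2D^2\iota^2)$, and*

$$\operatorname{Regret}\le36L^{5/2}S\sqrt{A\log A}\;K\sqrt{W/G}+CL^6S^3A^2\iota^2K.$$

Together these give the trade-off. Put $\Psi=K\sqrt{W/\min\{B,K,W\}}$.

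**Corollary 4.** *Let $K,W,B\ge1$.*

*(a) For all $H,S,A$, some $B$-bit algorithm has regret at most $CH^6S^3A^2\iota^2\,\Psi$ on every environment satisfying Assumption 1.*

*(b) With three low-level states, $\kappa$ low-level actions and $H=2\kappa^2+1$, every $B$-bit algorithm has regret at least $c\Psi$ on some aligned population.*

*Proof.* For (a), apply Theorem 3 with $G=\min\{K,1+\lfloor B/B_0\rfloor\}\ge\min\{B,K\}/B_0$, and use $K\le\Psi$.

For (b), note that $\Psi=\max\{K\sqrt{W/B},\,K,\,\sqrt{KW}\}$. Theorems 1 and 2 give the first two terms. The third is the $c\sqrt T$ minimax lower bound for two-armed Bernoulli bandits over $T=KW$ rounds (Auer et al., 2002), with identical dyads. The smaller examples embed by adding duplicate actions, unreachable states and idle periods. ∎

Suppose an algorithm guarantees regret $\mathrm{poly}(H,S,A,\log KW)\sqrt{KW}$ on all aligned populations. Part (b) then forces

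$$\min\{B,W\}\ge K/\mathrm{polylog}(KW).$$

Thus the algorithm needs nearly as much memory as it would take to keep a record of every dyad. Conversely, when $K\le W$, Theorem 3 with $G=K$ recovers the $\sqrt{KW}$ rate with no assumption of similarity between dyads.

Some growth of the model with $K$ is necessary in part (b). For fixed $H,S,A$, an adversarial bandit algorithm with one weight per policy has regret $O(\sqrt{KW})$, with a constant exponential in $H$.

Finally, pooling counts can be worse than not pooling at all. Below, $\sigma$ and $\lambda$ are the noise and regularization parameters of the low-level agent of Li et al. The condition on them covers the choices in their theorem and in their experiments.

**Proposition 5.** *There is an aligned population of two models with $H=2$ for which the following holds. If dyadic RL uses one-hot features, with $\sigma\ge1$ and $\lambda=\sigma^{-2}$ in every block after the first dyad, then $\operatorname{Regret}\ge cKW$ whenever $K\ge2$ and $KW\ge24$.*

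## 4 The Hard Environments

All three environments have one high-level state and action, and a reward only in the last period. We write $s_h$ for the low-level state and $n=H-1$.

### 4.1 Weak evidence from every dyad

This environment proves Theorem 1. Fix $\theta\in\mathbb F_2^n$ and a small $\epsilon>0$. The states are $\pm1$ and the actions are $0$ and $1$. Each dyad draws a uniform $\alpha\in\mathbb F_2^n$, which specifies the periods in which it responds to the action:

$$s_1=1,\qquad s_{h+1}=s_h(-1)^{\alpha_ha_h}.$$

The final reward is Bernoulli with mean $\frac12+\epsilon\tau s_H$, where $\tau=(-1)^{\langle\alpha,\theta\rangle}$. The policy $a_h=\theta_h$ gives $s_H=\tau$, so it is optimal for every dyad.

A dyad's $W$ rewards give evidence of strength about $\delta\approx\epsilon\sqrt W$ on one parity of $\theta$. We show that this evidence cannot be accumulated in much fewer than $\delta^{-2}$ bits. Taking $\delta\approx B^{-1/2}$ gives regret of order $\epsilon KW\approx K\sqrt{W/B}$.

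### 4.2 A rarely visited part of the state space

This environment proves Theorem 2. Fix $\theta\in\{1,\dots,\kappa\}^n$. The states are $0$, $1$ and an absorbing state with no reward. A block is *open*, and starts at $0$, with probability $1/(2W)$. Otherwise it starts in the absorbing state.

Each dyad draws a table of independent fair bits $\alpha(h,a)$. In an open block,

$$s_{h+1}=s_h+\alpha(h,a_h)\pmod 2.$$

The final reward is $\mathbf 1\{s_H=\tau\}$, where $\tau=\sum_h\alpha(h,\theta_h)\bmod2$. Again $a_h=\theta_h$ is optimal for every dyad.

### 4.3 Confounding in the pooled counts

This environment proves Proposition 5. There are two states, two actions and two equally likely types. Every block starts in state $1$, and the second action has no effect.

| | First action $0$ | First action $1$ |
|---|---|---|
| Type I | state $1$, reward $1$ | state $1$, reward $1$ |
| Type II | state $2$, reward $1/2$ | state $1$, reward $0$ |

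Action $0$ is optimal for both types. In the pooled data, however, type I dyads make state $1$ look better than state $2$.

## Discussion

Without homogeneity, the $\sqrt{KW}$ rate depends on keeping dyad-level information, and on following each dyad for about as many blocks as there are dyads. The second condition resembles the incidental parameter problem of Neyman and Scott (1948). Several questions remain.

1. The polynomial factors in $H$, $S$ and $A$ in Corollary 4 do not match.
2. Algorithm 1 enumerates policies. It establishes that the lower bounds are tight and is not meant for deployment.
3. The lower bounds are worst-case statements with $H$ growing slowly in $K$. They do not predict performance in a particular trial with $H=7$.
4. We treat sequential recruitment. We have not analyzed dyads whose stays overlap.

## A Proof of Theorem 1

### A.1 Weak evidence cannot be accumulated in small memory

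Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard Gaussians. For a set $I$ of indices, write $\tau_I=\prod_{i\in I}\tau_i$, and similarly for other variables. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $F$ of degree $d$ in the $\zeta_i$ satisfies $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $q\ge2$.

**Lemma 6.** *Let $Q$ be a distribution on a finite set, and let $\rho$ map that set into $[-1,1]$. Suppose that under $Q$ the variable $\rho$ is symmetric and $\|\rho\|_{2j}\le\delta\|\zeta\|_{2j}$ for all integers $j\ge1$.*

*Let $\tau\in\{\pm1\}^K$ be random, with $\mathbb E\tau_I=0$ whenever $1\le|I|\le2d$. Given $\tau$, let $O_1,\dots,O_K$ be independent, with $O_k$ having law $(1+\tau_k\rho)Q$. Let $Y_k=f_k(Y_{k-1},O_k)\in\{0,1\}^B$, where $Y_0$ and the functions $f_k$ are fixed.*

*Then for every $k\le K$, every even $q\ge2$ and every $\psi:\{0,1\}^B\to[-1,1]$,*

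$$|\mathbb E[\tau_k\psi(Y_{k-1})]|\le K\,2^{B/q}(\delta^2q)^{d/2}.$$

*Proof.* Let $\mathbb E_0$ denote expectation over independent $O_i\sim Q$, and put $\rho_i=\rho(O_i)$. Changing measure gives

$$\mathbb E[\tau_k\psi(Y_{k-1})]=\mathbb E_\tau\mathbb E_0\Big[\tau_k\psi(Y_{k-1})\prod_{i<k}(1+\tau_i\rho_i)\Big].\tag{1}$$

Let $\mathcal I_j$ be the family of $d$-element sets with largest element $j$. Expand the product, and group the terms of degree at least $d$ by their $d$ smallest indices:

$$\prod_{i<k}(1+\tau_i\rho_i)=\sum_{\substack{I\subseteq\{1,\dots,k-1\}\\|I|<d}}\tau_I\rho_I+\sum_{j<k}\Big(\sum_{I\in\mathcal I_j}\tau_I\rho_I\Big)\prod_{j<i<k}(1+\tau_i\rho_i).$$

The first sum contributes nothing to (1), because $\mathbb E[\tau_k\tau_I]=0$ for each of its sets $I$.

Consider term $j$ of the second sum. For fixed $\tau$, the conditional expectation

$$\mathbb E_0\Big[\psi(Y_{k-1})\prod_{j<i<k}(1+\tau_i\rho_i)\,\Big|\,O_1,\dots,O_j\Big]$$

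is the mean of $\psi(Y_{k-1})$ when the recursion is continued from $Y_j$ under the true laws. It therefore depends only on $(Y_j,\tau)$ and lies in $[-1,1]$. Put $e_{y,I}=\mathbb E_0[\mathbf 1\{Y_j=y\}\rho_I]$ and $e_y=(e_{y,I})_{I\in\mathcal I_j}$. The contribution of term $j$ to (1) is at most, in absolute value,

$$\sum_y\mathbb E_\tau\Big|\sum_{I\in\mathcal I_j}e_{y,I}\tau_I\Big|\le\sum_y\|e_y\|_2.\tag{2}$$

Here we used that the variables $\tau_I$ with $|I|=d$ are orthonormal.

Fix $y$ with $e_y\neq0$. Let $a=e_y/\|e_y\|_2$ and $F=\sum_Ia_I\rho_I$. Every mixed moment of the $\rho_i$ is nonnegative and at most the corresponding moment of the $\delta\zeta_i$. Expanding the even power $F^q$ therefore gives

$$\|F\|_q\le\delta^d\Big\|\sum_I|a_I|\zeta_I\Big\|_q\le(\delta^2q)^{d/2}.$$

With $p_y=\mathbb P_0(Y_j=y)$, Hölder's inequality gives

$$\|e_y\|_2=\mathbb E_0[\mathbf 1\{Y_j=y\}F]\le p_y^{1-1/q}(\delta^2q)^{d/2}.$$

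There are at most $2^B$ values of $y$, so $\sum_yp_y^{1-1/q}\le2^{B/q}$. Substitute into (2) and sum over $j$. ∎

### A.2 Application to the environment of Section 4.1

Choose an even $q\ge2$ with $B/d\le q\le B/d+2$, and set

$$\delta=\frac{(4K)^{-1/d}}{2\sqrt q},\qquad\epsilon=\frac{\delta}{8\sqrt W}.$$

Then $\delta\le1/\sqrt8$, and the bound in Lemma 6 is at most $K(2\delta\sqrt q)^d=1/4$. Draw $\theta$ uniformly. The regret averaged over $\theta$ is

$$\epsilon\sum_{k,w}\big(1-\mathbb E[\tau_ks_{k,w,H}]\big).\tag{3}$$

**Step 1: the evidence from one dyad.** Generate the final reward $r$ of block $(k,w)$ by $2r-1=s_{k,w,H}O_{k,w}$. Given the models, the $O_{k,w}$ are independent signs with mean $2\epsilon\tau_k$. Let $Q_\pm$ be the law of $O_k=(O_{k,1},\dots,O_{k,W})$ when $\tau_k=\pm1$, and let $Q=(Q_++Q_-)/2$. Then $Q_\pm=(1\pm\rho)Q$, where

$$\rho(o)=\tanh\big(\operatorname{artanh}(2\epsilon)X(o)\big),\qquad X(o)=\sum_wo_w.$$

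Under $Q$ the variable $\rho$ is symmetric, and $|X|$ has the same law as under $Q_+$. By symmetrization, and because even moments of a fair sign are at most Gaussian moments,

$$\|X\|_{2j}\le2\epsilon W+2\sqrt W\|\zeta\|_{2j}\le3\sqrt W\|\zeta\|_{2j}.$$

Also $\operatorname{artanh}(2\epsilon)\le2\epsilon/(1-4\epsilon^2)\le8\epsilon/3$. Hence $\|\rho\|_{2j}\le\delta\|\zeta\|_{2j}$.

**Step 2: limited independence.** Call the $K$ vectors $\alpha$ *good* if no nonempty collection of at most $2d$ of them sums to zero. They fail to be good with probability at most $K^{2d}2^{-n}\le1/16$.

Condition on good vectors and on all the algorithm's randomness. The vector $\theta$ is still uniform, so $\mathbb E\tau_I=0$ for $1\le|I|\le2d$. The whole interaction with dyad $k$ is now a fixed function of $(Y_{k-1},O_k)$ that does not depend on $\theta$. This remains true if the algorithm is told all the vectors $\alpha$. Lemma 6 therefore applies.

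**Step 3: regret in one block.** Write $s_{k,w,H}=\phi(Y_{k-1},O_k)$, and let $\psi(y)=\mathbb E_{O\sim Q}\,\phi(y,O)$. Given $\tau$ and $Y_{k-1}$, the law of $O_k$ is $(1+\tau_k\rho)Q$. Under the conditioning of Step 2, it follows that

$$\mathbb E[\tau_ks_{k,w,H}]\le\mathbb E[\tau_k\psi(Y_{k-1})]+\mathbb E_Q|\rho|\le\tfrac14+\delta\le\tfrac58.$$

Since $1-\tau_ks_{k,w,H}\ge0$ always, each summand in (3) is at least $\frac{15}{16}\cdot\frac38\ge\frac13$. Some $\theta$ thus has regret at least

$$\frac{\epsilon KW}3=\frac{K\sqrt W}{48(4K)^{1/d}\sqrt q}.$$

Since $q\le2+B/d$, this proves the first bound.

For $d=\kappa$, we have $2\kappa\log_2K+5\le2\kappa^2+1$, $(4K)^{1/\kappa}\le2$ and $2+B/\kappa\le5B/2$. These give the second bound. ∎

## B Proof of Theorem 2

Let $\mathbb P_\theta$ be the law of the transcript of all states, actions and rewards in the environment of Section 4.2. Let $\mathbb P_0$ be its law when each $\tau_k$ is replaced by an independent fair bit. Let $J_k$ be the number of open blocks of dyad $k$. Let $F$ count the dyads whose first open block exists and has reward zero. The optimal policy earns $1$ in every open block, so the regret under $\theta$ is at least $\mathbb E_\theta F$.

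Say that a transcript *covers* $\theta$ if, for some dyad, every entry $\alpha(h,\theta_h)$, $h\le n$, was used in one of its open blocks. If one of these entries is left out of a fixed set of entries, then $\tau$ and the entries in that set are independent fair bits. Hence a transcript that does not cover $\theta$ has the same probability under $\mathbb P_\theta$ and $\mathbb P_0$. It follows that

$$\mathbb E_\theta F\ge\mathbb E_0\big[F\,\mathbf 1\{\theta\text{ is not covered}\}\big].$$

Let $\mathcal G$ be the event that $J_k<\kappa$ for all $k$. On $\mathcal G$, each dyad uses at most $\kappa-1$ entries in each period. The fraction of vectors $\theta$ covered is then at most $K(1-1/\kappa)^n\le Ke^{-\kappa}\le1/4$. Averaging over $\theta$, the regret is at least $\frac34\mathbb E_0[F\mathbf 1_{\mathcal G}]$.

The $J_k$ are independent Binomial$(W,1/(2W))$ variables. Therefore

$$\mathbb P(J_k=1)\ge\tfrac14,\qquad \mathbb P(J_k\ge\kappa)\le\binom W\kappa(2W)^{-\kappa}\le\frac1{4K}.$$

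Under $\mathbb P_0$, given which blocks are open, the first open block of a dyad has reward zero with probability $1/2$. Since $\kappa\ge2$,

$$\mathbb E_0[F\mathbf 1_{\mathcal G}]\ge\tfrac12\sum_k\mathbb P(J_k=1)\,\mathbb P(J_i<\kappa\text{ for all }i\ne k)\ge\frac{3K}{32}.$$

The average regret is at least $9K/128\ge K/16$. ∎

## C Proof of Theorem 3

Condition on the models and the high-level states. We omit the block index $t$ where possible. Since $1/W\le u\le2$ and $\sum_z\hat\mu^\pi(z)=L$, we have $L^2/W\le U(\pi)\le2L^2$. Also $|\Delta_h^\pi|\le L$ and $\gamma\sum_z\omega^\pi(z)\le L$. Using $L\ge2$, we obtain $0\le b\le7L^4$ and $|g|\le8L^4+L^2/\gamma$. In particular,

$$\eta b\le\tfrac7{16},\qquad\eta|g|\le1,\qquad|g|\le9L^4W.\tag{4}$$

### C.1 Rounding and memory

Fix an empirical model. Let $\Phi(\pi)$ list the numbers $\hat\mu^\pi(z)$ and $\hat\mu^\pi(z)\hat V^\pi_{h+1}(x')$, over all initial states, cells $z=(h,x,a)$ and next states $x'$. It has $m\le2S^2D$ coordinates, each in $[0,L]$. We have

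$$\hat V_0^\pi(x_0)=\sum_z\hat\mu^\pi(z)\hat R(z),$$

$$\Delta_h^\pi=r_h-\hat R(z_h)+\sum_{x'}\big(\mathbf 1\{x'=x_{h+1}\}-\hat P(x'\mid z_h)\big)\hat V_{h+1}^\pi(x').$$

Hence $v(\pi)+b(\pi)=\langle\xi,\Phi(\pi)\rangle$ for a vector $\xi$ that does not depend on $\pi$. Its entries are $O(L^3+W)$, because $1/\gamma\le W$. Round each entry to the nearest multiple of $1/(mLW)$, obtaining $\tilde\xi$, and define $g(\pi)=\langle\tilde\xi,\Phi(\pi)\rangle$. The rounding error is at most $1/W$.

The empirical model changes only when a count reaches a power of two. It therefore takes $O(D\iota)$ values during one dyad. For each value, store the integer counts that define it and the sum of the vectors $\tilde\xi$ over the blocks that used it. This takes $O(S^2D\iota)$ bits per value, and it determines the dyad's total score for every policy exactly.

Thus $B_0=O(S^2D^2\iota^2)$ bits suffice per dyad. At most $G-1$ such records are carried at any time.

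### C.2 Accuracy of the empirical model

For distributions $P,P'$, write $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use the standard facts that $\mathrm{TV}\le\mathsf h$, that $\mathsf h^2\le\min\{2,\mathrm{KL}\}$, that $\mathsf h^2$ is jointly convex, and that Markov kernels contract $\mathsf h$.

Let $(P,R)$ be the current dyad's model. Let $\mathcal E_t$ be the event that, at the start of block $t$, every cell satisfies

$$\mathsf h^2\big(\hat P(\cdot\mid z),P(\cdot\mid z)\big)\le u(z),\qquad(\hat R(z)-R(z))^2\le u(z).$$

Consider a cell and its first $j$ visits, where $1\le j<W$. By the method of types (Cover and Thomas, 2006, Theorem 11.2.1), $\mathrm{KL}(\hat P\|P)>\beta/j$ with probability at most $(j+1)^Se^{-\beta}$. By the Azuma–Hoeffding inequality, $(\hat R-R)^2>\beta/j$ with probability at most $2e^{-2\beta}$. A union bound gives

$$\mathbb P(\mathcal E_t^c)\le3DW^{S+1}e^{-\beta}=W^{-2}.\tag{5}$$

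Let $\mu^\pi$ and $\mu^p$ be the true visit probabilities. A subscript $h$ restricts them to the cells of step $h$.

**Lemma 7.** *On $\mathcal E_t$, for every $h$ and $\pi$,*

$$\mathsf h^2(\mu_h^\pi,\hat\mu_h^\pi)\le L\min\{\langle\hat\mu^\pi,u\rangle,\langle\mu^\pi,u\rangle\}.$$

*The same holds with $p$ in place of $\pi$.*

*Proof.* Compare both distributions at step $h+1$ with the one obtained by applying the true kernel to $\hat\mu_h^\pi$. The triangle inequality, contraction and convexity give

$$\mathsf h(\mu_{h+1}^\pi,\hat\mu_{h+1}^\pi)\le\mathsf h(\mu_h^\pi,\hat\mu_h^\pi)+\langle\hat\mu_h^\pi,u\rangle^{1/2}.$$

The distributions agree at step $0$. Summing and applying Cauchy–Schwarz gives the first bound. Exchanging the two models gives the second. Convexity extends both to $p$. ∎

### C.3 Bias and variance of the scores

Let $\mathbb E_t$ condition on everything before the policy of block $t$ is drawn. Write $V(\pi)$ for the true value of $\pi$ in this block.

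**Lemma 8.** *On $\mathcal E_t$,*

$$|\mathbb E_tv(\pi)-V(\pi)|\le b(\pi),\qquad \mathbb E_t\langle p,v^2\rangle\le2L^2+4L^3D,\qquad\langle p,b\rangle\le7LD\bar U+16\eta L^3D.$$

*Proof.* Let $\bar\Delta^\pi(z)$ be the mean of the residual $\Delta_h^\pi$ at cell $z$ under the true model. The function $\hat V_{h+1}^\pi$ takes values in $[0,L-1]$, so $|\bar\Delta^\pi(z)|\le L\min\{1,\sqrt{u(z)}\}$.

Along a trajectory of $\pi$ the residuals telescope, which gives $V(\pi)=\hat V_0^\pi(x_0)+\langle\mu^\pi,\bar\Delta^\pi\rangle$. Therefore

$$\mathbb E_tv(\pi)-V(\pi)=\sum_z\big(\hat\mu^\pi(z)-\mu^\pi(z)\big)\bar\Delta^\pi(z)+\sum_z\omega^\pi(z)\big(\mu^p(z)-\hat\mu^p(z)-\gamma\big)\bar\Delta^\pi(z).\tag{6}$$

For $y,\hat y,u\ge0$ and $e=|\sqrt y-\sqrt{\hat y}|$, we have

$$|y-\hat y|\min\{1,\sqrt u\}\le e^2+2e\sqrt{\hat yu}\le2e^2+\hat yu.$$

By this inequality and Lemma 7, the first sum in (6) has absolute value at most $L(2LU(\pi)+U(\pi)/L)\le3L^2U(\pi)$. In the second sum, the factor multiplying $\omega^\pi(z)$ has absolute value at most $L(2\bar U+\bar U/L+\gamma)\le4L\gamma$. This proves the first claim.

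For the second claim, $v(\pi)^2\le2L^2+2L^3\sum_h\omega^\pi(z_h)^2$. Since $\hat\mu^\pi(z)\le1$,

$$\sum_\pi p(\pi)\omega^\pi(z)^2\le\frac1{\hat\mu^p(z)+\gamma}.$$

Lemma 7 gives $\mu^p(z)\le2\hat\mu^p(z)+2\bar U\le2(\hat\mu^p(z)+\gamma)$. Multiplying the last two bounds and summing over cells proves the claim.

Finally, $\sum_\pi p(\pi)\omega^\pi(z)\le1$. Hence $\langle p,b\rangle\le3L^2\bar U+4LD\gamma$, which gives the third claim. ∎

### C.4 Summing the regret

Fix a policy $\pi$ and a cohort, and put

$$X_t=g_t(\pi)-\langle p_t,g_t\rangle-\eta\langle p_t,g_t^2\rangle.$$

By (4) and the inequality $e^y\le1+y+y^2$ for $y\le1$, we have $\log p_{t+1}(\pi)-\log p_t(\pi)\ge\eta X_t$. Hence $\sum_tX_t\le\log|\Pi|/\eta$.

We have $g^2\le3(v^2+b^2+1)$, and $3\eta b^2\le2b$ by (4). On $\mathcal E_t$, Lemma 8 therefore gives

$$\begin{aligned}V(\pi)-\langle p,V\rangle&\le\mathbb E_tX_t+4\langle p,b\rangle+15\eta L^3D+2/W\\&\le\mathbb E_tX_t+28LD\bar U+80\eta L^3D+2/W.\end{aligned}$$

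Off $\mathcal E_t$, (4) gives $X_t\ge-27L^4W$. The left side is then at most $L\le\mathbb E_tX_t+28L^4W$. By (5), this extra term contributes at most $28L^4$ per dyad in expectation.

It remains to sum $\bar U$. On $\mathcal E_t$, Lemma 7 and $u\le2$ give

$$\langle\hat\mu^p,u\rangle\le2\langle\mu^p,u\rangle+4\sum_h\mathsf h^2(\mu_h^p,\hat\mu_h^p)\le5L^2\langle\mu^p,u\rangle.$$

Thus $\bar U\le5L^3\,\mathbb E_t\sum_hu(z_h)$. A cell with $j\ge1$ earlier visits has $u\le2\beta/j$. Over one dyad, the sum of $u(z_h)$ is therefore at most $4D\beta\log(eW)$.

The expected regret of the cohort against $\pi$ is at most

$$\frac{LS\log A}\eta+80\eta L^3DGW+CGL^4D^2\beta\log(eW).$$

With our choice of $\eta$, the first two terms total at most $18L^{5/2}S\sqrt{AGW\log A}+16L^5S\log A$. There are at most $2K/G$ cohorts, and $\beta=O(S\iota)$. The theorem follows. ∎

## D Proof of Proposition 5

With one high-level action, only the low-level agent of dyadic RL matters. With one-hot features and $\lambda=\sigma^{-2}$, it proceeds backward in $h$ before each block. For a cell with $j$ visits pooled over all earlier blocks, it draws

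$$\tilde Q_h=\frac1{j+1}\sum_{i=1}^j\big(r_i+\tilde V_{h+1}(s_i')\big)+\frac{\sigma\zeta}{\sqrt{j+1}}.$$

Here $r_i$ and $s_i'$ are the rewards and next states at those visits, and $\zeta$ is a fresh standard Gaussian. The agent sets $\tilde V_h=\max_a\tilde Q_h$, with $\tilde V_3=0$, and acts greedily.

Use the environment of Section 4.3. Call first action $1$ in a type II block a *mistake*. Each mistake costs $1/2$.

Consider a block after the first dyad. Suppose the number of earlier type I blocks exceeds the number of earlier mistakes by at least $2$. Then one of the two actions at state $1$ in period $2$ has received more rewards of $1$ than of $0$. Its $\tilde Q_2$ has mean at least $1/2$. With a universal probability $c_0\in(0,1/2)$, all of the following hold:

- The Gaussian for that cell lies in $[0,1]$, and the Gaussian for the other action there is at most $1$.
- Both Gaussians at state $2$ in period $2$ are negative.
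- In period $1$, the Gaussian for action $0$ is negative and the Gaussian for action $1$ exceeds $2$.

On this event, $\tilde V_2(2)\le\frac12\le\tilde V_2(1)\le2\sigma$. If first action $1$ has been taken $j$ times, then

$$\tilde Q_1(1)>\tilde V_2(1)-\frac{2\sigma}{j+1}+\frac{2\sigma}{\sqrt{j+1}}\ge\tilde V_2(1)\ge\tilde Q_1(0),$$

where the argument of $\tilde Q_1$ is the action. So the agent takes action $1$.

With probability at least $1/4$, at least half of the first $\lfloor K/2\rfloor$ dyads have type I and at least half of the rest have type II. Condition on such a sequence of types. Put $N=W\lfloor K/2\rfloor/2\ge KW/6\ge4$, and let $M$ be the total number of mistakes.

The later dyads contain at least $N$ type II blocks. Each of them is a mistake with conditional probability at least $c_0$, as long as at most $N-2$ mistakes have occurred. Hence

$$\mathbb EM\ge\max\big\{c_0N\,\mathbb P(M\le N-2),\ (N-2)\,\mathbb P(M>N-2)\big\}\ge c_0N/2.$$

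Removing the conditioning, the regret is at least $c_0KW/96$. ∎
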